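\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bOm}{\mathbf{\Omega}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{innerpreview}{Theorem}
\newenvironment{preview}[1]{\renewcommand\theinnerpreview{#1}\innerpreview}{\endinnerpreview}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Dimension-free eigenbasis conditioning:\\ the optimal exponent with ancillas and a quantum barrier without them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
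\maketitle

\begin{abstract}
Many quantum algorithms for non-normal matrices have a cost that grows with the condition number of an eigenbasis of the input. This number may be infinite. A perturbation of norm $\delta$ is known to reduce it to a polynomial in $1/\delta$ and the dimension, but that is still exponential in the number of qubits.

We remove the dependence on dimension and find the optimal exponent of $\delta$ when ancillas are allowed. For every matrix $A$ of norm at most one there is a diagonal matrix $D'$, with entries in the $\delta$-pseudospectrum of $A$, such that $A\oplus D'$ is within $\delta$ of a matrix with eigenvector condition number $\bO(\delta^{-2}\log(1/\delta))$. The padding takes $\log_2\log(1/\delta)+\bO(1)$ qubits. Conversely, we construct matrices that require condition number $\bOm(\delta^{-2}\log^{-5/2}(1/\delta))$ under every normal padding.

Without ancillas, the same two bounds hold for block diagonalization into blocks that are within $\delta$ of scalars. For full diagonalization without ancillas we prove the upper bound $\bO(\delta^{-3}\log^2(1/\delta))$, which answers a question of Davidson, Herrero and Salinas from 1989. The optimal exponent for that task is left between $2$ and $3$.

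These are existence results, and in the absence of ancillas we show that they cannot be made efficient. A quantum circuit that converts the block encoding of every $n$-by-$n$ contraction into that of a $1/10$-close matrix with eigenvector condition number $\kappa$ must make $\bOm(\sqrt n/(\kappa^2\log^2(2\kappa)))$ queries.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Hermitian matrix has an orthonormal eigenbasis in every dimension, which is one reason why quantum computers handle it so well. The eigenbasis of a non-normal matrix can be arbitrarily ill conditioned, and quantum algorithms for such matrices usually pay for this.

This work asks how much of that ill conditioning survives a small perturbation when the dimension is unrestricted. We obtain: (i) a block diagonalization of every matrix with a dimension-free condition number; (ii) full diagonalizations, with and without ancillas; (iii) a lower bound showing that block diagonalization and diagonalization with ancillas are nearly optimal; and (iv) a quantum query lower bound for implementing the perturbation without ancillas. Table~\ref{tab:summary} collects the bounds on the condition number.

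\subsection{Conditioning of high-dimensional matrices}

For a square matrix $B$, let $\kappa_V(B)$ be the least value of $\norm{V}\norm{V^{-1}}$ over all eigenbases $V$ of $B$. Low and Su~\cite{LS24} gave quantum algorithms that estimate and transform the eigenvalues of non-normal matrices. For diagonalizable inputs with real spectra, their query complexity is polynomial in $\kappa_V$ and free of the dimension. The same parameter enters later algorithms~\cite{LS24b,DS26} and their application to transcorrelated chemistry~\cite{Hong26}. It can be avoided when the target function is analytic on the numerical range~\cite{LS24,NY26}, but that convex set may be far larger than the spectrum.

It is therefore natural to ask how restrictive a bound on $\kappa_V$ is. A circuit making $T$ queries cannot resolve changes of its oracle that are much smaller than $1/T$. So the relevant quantity is the smallest $\kappa_V(B)$ among the matrices $B$ within some distance $\delta$ of the input $A$.

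In numerical analysis this is Davies' problem of approximate diagonalization~\cite{Dav07}. Banks, Kulkarni, Mukherjee and Srivastava~\cite{BKMS} proved that a Gaussian perturbation achieves
\begin{equation}
\label{eq:bkms}
\kappa_V(B)\le 4n^{3/2}\left(1+\frac1\delta\right)
\end{equation}
for every $n$-by-$n$ contraction. This led to diagonalization in nearly matrix multiplication time~\cite{BGKS}. Real~\cite{JSS} and deterministic~\cite{Col26} regularizations are also known, again with bounds that depend on $n$.

When $n$ is exponentially large, \eqref{eq:bkms} is of no help. Davidson, Herrero and Salinas~\cite{DHS89} asked whether a bound depending on $\delta$ alone is possible; see~\cite[Section 5]{BKMS}. A Jordan block shows that such a bound cannot be $\delta^{-p}$ with $p<1$, and \cite{BKMS} asked whether $\bO(1/\delta)$ suffices. To our knowledge, neither question is settled in the literature.

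\subsection{Block diagonalization}

Write $\kappa(S)=\norm S\norm{S^{-1}}$. An \emph{$\eta$-block diagonalization} of $B$ is an identity
\begin{equation}
\label{eq:block}
S^{-1}BS=D+F,\qquad D=\sum_c c\,Q_c,\qquad [F,Q_c]=0,\qquad \norm F\le\eta,
\end{equation}
where the $Q_c$ are mutually orthogonal projections summing to $I$, labeled by complex numbers $c$. Thus each diagonal block is within $\eta$ of a scalar. The following theorem, proved in Section~\ref{sec:block}, underlies all of our upper bounds.

\begin{preview}{\ref{thm:block}}[Block diagonalization]
Let $\norm A\le1$ and $0<\delta,\eta\le\frac12$. Some $B$ with $\norm{B-A}\le\delta$ has an $\eta$-block diagonalization with $\kappa(S)=\bO\big(\frac1{\delta\eta}\log\frac1{\delta\eta}\big)$.
\end{preview}

We choose $B$ to maximize the average of $\log\abs{\det(z-B)}$ over a grid of mesh $\eta$, minus a quadratic penalty on $B-A$. If the resolvent were large on the grid, a random low-rank update would increase the objective. Updates of every rank together bound the resolvent in trace norm. This is exactly the estimate that Paulsen's similarity theorem~\cite{Pau84} needs to produce $S$.

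Maximizing a determinant to control an inverse is a familiar idea from rank-revealing factorizations~\cite{GE96}. In contrast with~\cite{BKMS}, randomness appears only in our analysis, and the perturbation itself is adapted to $A$.

\subsection{Diagonalization with and without ancillas}

A quantum computer can pad its input with a known diagonal matrix at no cost in queries. Approximation after such a padding is also a standard notion in operator theory, for instance in Davidson's work on almost commuting matrices~\cite{Dav85}. In this setting we diagonalize fully, at no further loss.

\begin{preview}{\ref{thm:ancilla}}[Diagonalization with ancillas]
Let $A$ be $n$-by-$n$ with $\norm A\le1$, and let $0<\delta\le\frac12$. There is a diagonal matrix $D'$ of size $\bO(n\log(1/\delta))$, with entries in the $\delta$-pseudospectrum of $A$, such that $A\oplus D'$ is within $\delta$ of a matrix $B$ with $\kappa_V(B)=\bO(\delta^{-2}\log(1/\delta))$.
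\end{preview}

The proof in Section~\ref{sec:ancilla} dilates each block to a multiple of a unitary, using a short clock register with geometric weights. If no padding is allowed, we instead use finer blocks and round each of them to a scalar. This costs another factor of about $1/\delta$.

\begin{preview}{\ref{thm:inplace}}[Diagonalization without ancillas]
Let $\norm A\le1$ and $0<\delta\le\frac12$. Some $B$ with $\norm{B-A}\le\delta$ has $\kappa_V(B)=\bO(\delta^{-3}\log^2(1/\delta))$.
\end{preview}

One consequence is that diagonalizability is no restriction at finite precision. For $T$-query algorithms, every matrix of norm at most $\frac12$ is indistinguishable from one with $\kappa_V=\bO(T^3\log^2(2T))$ (Corollary~\ref{cor:universal}).

\subsection{Lower bounds}

The exponent $2$ cannot be improved. In particular, the Jordan block is not the worst case, and $\bO(1/\delta)$ does not suffice.

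\begin{preview}{\ref{thm:lower}}[Optimality of the exponent]
For every sufficiently small $\delta$ there is a contraction $A$ of dimension $\bO(\delta^{-2})$ with the following property. If $D'$ is any normal matrix, possibly empty, and $\norm{B-A\oplus D'}\le\delta$, then $\kappa_V(B)=\bOm(\delta^{-2}\log^{-5/2}(1/\delta))$.
\end{preview}

Our example is a Jordan block that feeds into a multiplication operator on a discrete Sobolev space. The Jordan block amplifies a signal by $1/\delta$, and the Sobolev part amplifies it by $1/\delta$ again. The second stage sends different frequencies in nearly orthogonal directions, so no perturbation can collect the signal and feed it back.

Finally, one might hope to extend quantum eigenvalue processing to all matrices by implementing the perturbation of Theorem~\ref{thm:inplace}. Section~\ref{sec:quantum} rules this out.

\begin{preview}{\ref{thm:quantum}}[Query complexity of regularization]
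Suppose that a $T$-query circuit converts any block encoding of any $n$-by-$n$ contraction $A$ into a block encoding of $B/2$, where $B$ is $n$-by-$n$, $\norm{B-A}\le\frac1{10}$ and $\kappa_V(B)\le\kappa$. Then $T\kappa^2\log^2(2\kappa)=\bOm(\sqrt n)$.
\end{preview}

So at $\delta=1/10$ a constant condition number always exists, yet every algorithm has either $T$ or $\kappa$ polynomial in the dimension.

\begin{table}[t]
\centering
\begin{tabular}{c|c|c}
Task & Upper bound & Lower bound\\
\hline
$\delta$-block diagonalization, no ancillas & $\delta^{-2}\log(1/\delta)$ & $\delta^{-2}\log^{-5/2}(1/\delta)$\\
Diagonalization with ancillas & $\delta^{-2}\log(1/\delta)$ & $\delta^{-2}\log^{-5/2}(1/\delta)$\\
Diagonalization without ancillas & $\delta^{-3}\log^2(1/\delta)$ & $\delta^{-2}\log^{-5/2}(1/\delta)$
\end{tabular}
\caption{Worst-case condition number after a perturbation of norm $\delta$, over contractions of all dimensions and up to absolute constants.}
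\label{tab:summary}
\end{table}

Section~\ref{sec:prelim} states the results that we quote, and Section~\ref{sec:discuss} lists the questions that remain.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and terminology}

All matrices are finite and complex. We write $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_1$ for the spectral, Frobenius and trace norms. A contraction is a matrix of spectral norm at most one. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are extended by zeros.

We set $\kappa_V(B)=\infty$ if $B$ is not diagonalizable. If $S^{-1}BS$ is normal, then $\kappa_V(B)\le\kappa(S)$. The $\delta$-pseudospectrum $\mathcal S_\delta(A)$ is the set of eigenvalues of matrices within distance $\delta$ of $A$. Constants in $\bO(\cdot)$ and $\bOm(\cdot)$ are absolute unless stated otherwise.

\subsection{Similarity theorem}

Let $\mathcal A$ be a unital algebra of continuous functions on a compact space. A $k$-by-$k$ matrix $f=[f_{ij}]$ over $\mathcal A$ is normed by the supremum of its spectral norm. The completely bounded norm $\norm\pi_{\rm cb}$ of a linear map $\pi:\mathcal A\to\mathbb C^{n\times n}$ is the supremum of $\norm{[\pi(f_{ij})]}$ over all $k$ and all such $f$ of norm at most one.

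\begin{lemma}[Paulsen {\cite{Pau84}, \cite[Theorem 9.1]{Pau02}}]
\label{lem:paulsen}
If $\pi$ is a unital homomorphism with $\norm\pi_{\rm cb}<\infty$, there is an invertible $S$ with $\kappa(S)\le\norm\pi_{\rm cb}$ such that $\norm{S^{-1}\pi(f)S}\le\norm f$ for all $f\in\mathcal A$.
\end{lemma}

\subsection{Block encoding and query complexity}

A unitary $U$ block encodes $A$ if $(\bra0\otimes I)U(\ket0\otimes I)=A$. A query is one use of $U$ or $U^\dagger$, possibly controlled. Given a real odd polynomial of degree $d$ bounded by one on $[-1,1]$, singular value transformation~\cite{GSLW} applies it to the singular values of $A$ with $\bO(d)$ queries. We also use amplitude amplification~\cite{BHMT} and the adversary method.

\begin{lemma}[Ambainis {\cite[Theorem 6.1]{Amb02}}]
\label{lem:adversary}
Let $X,Y$ be disjoint sets of strings over a finite alphabet, and let $\mathcal R\subseteq X\times Y$. Suppose each $x\in X$ has at least $m$ partners in $\mathcal R$ and each $y\in Y$ has at least $m'$. Let $l_{x,i}$ count the partners of $x$ that differ from it at position $i$, and define $l_{y,i}$ likewise. If $l_{x,i}l_{y,i}\le l$ whenever $(x,y)\in\mathcal R$ and $x_i\ne y_i$, then distinguishing $X$ from $Y$ with bounded error takes $\bOm(\sqrt{mm'/l})$ quantum queries.
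\end{lemma}

\section{Block diagonalization}
\label{sec:block}

We define the perturbation in Section~\ref{sec:max} and bound each singular value of a compressed resolvent. Section~\ref{sec:trace} sums these bounds, and Section~\ref{sec:blocksum} constructs the similarity.

\subsection{Regularization by maximizing a determinant}
\label{sec:max}

Fix an $n$-by-$n$ contraction $A$ and $0<\delta,\eta\le\frac12$, and put $K=e^2/\delta$. Consider the closed axis-parallel squares $\square_c$ of side $\eta$ centered at the points $c=\eta(j_1+ij_2)$, where $j_1,j_2$ are integers with $\abs{j_1},\abs{j_2}\le\lceil2/\eta\rceil$. They cover $[-2,2]^2$. The union $\mathcal G$ of their boundaries has length $\abs{\mathcal G}=\bO(1/\eta)$. Let $\nu$ be arc length on $\mathcal G$, normalized to a probability measure, and define
\begin{equation}
\label{eq:objective}
\Psi(X)=\int\log\abs{\det(z-X)}\,\dd\nu(z)-K^2\norm{X-A}_F^2 .
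\end{equation}
The integral is the sum, over the eigenvalues $\lambda$ of $X$, of the continuous function $\int\log\abs{z-\lambda}\,\dd\nu(z)$. So it is continuous in $X$ and grows at most logarithmically. Hence $\Psi$ has a global maximizer $B$. We write $R(z)=(z-B)^{-1}$, which exists for $\nu$-almost every $z$.

\begin{lemma}[Gaussian determinants]
\label{lem:gauss}
Let $G$ be $k$-by-$k$ with independent standard complex Gaussian entries. For every $k$-by-$k$ matrix $M$ and $1\le j\le k$,
\[
\Ex\log\abs{\det(I-GM)}\ge\max\left\{0,\ j\log\frac{\sqrt j\,\sigma_j(M)}{e}\right\}.
\]
\end{lemma}
\begin{proof}
By unitary invariance we may take $M=\mathrm{diag}(\sigma_1,\ldots,\sigma_k)$. Multiplying a set of columns of $G$ by a uniformly random phase $\omega$ preserves its law. By Jensen's formula, the average of $\log\abs{P(\omega)}$ over the unit circle is at least the logarithm of the modulus of the constant coefficient of the polynomial $P$, and likewise of its leading coefficient.

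Applying this to the last $k-j$ columns replaces $G$ and $M$ by their leading $j$-by-$j$ blocks $G_j$ and $M_j$. Applying it to the first $j$ columns then gives the lower bounds $0$ and $\Ex\log\abs{\det G_j}+j\log\sigma_j$.

By Gram--Schmidt, $\abs{\det G_j}^2$ is a product of independent Gamma variables of shapes $1,\ldots,j$. The one of shape $i$ has expected logarithm $\Gamma'(i)/\Gamma(i)\ge\log i-1$. Thus $\Ex\log\abs{\det G_j}\ge\frac12(\log j!-j)\ge j\log(\sqrt j/e)$.
\end{proof}

\begin{lemma}[Singular values of the compressed resolvent]
\label{lem:weak}
Let $a,b$ be $n$-by-$k$ matrices and $M(z)=a^\dagger R(z)b$. For every $j\ge1$, $y>0$ and Borel set $\mathcal E\subseteq\mathcal G$,
\begin{align}
\label{eq:weak}
\nu\{z:j\,\sigma_j(M(z))>y\}&\le e^4K^2\norm a_F^2\norm b_F^2/y^2,\\
\label{eq:L1}
\int_{\mathcal E}j\,\sigma_j(M(z))\,\dd\nu(z)&\le2e^2K\sqrt{\nu(\mathcal E)}\,\norm a_F\norm b_F.
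\end{align}
\end{lemma}
\begin{proof}
We may assume $j\le k$. Take $X=s\,bGa^\dagger$, with $G$ as in Lemma~\ref{lem:gauss} and $s=e^2\sqrt j/y$. Then
\[
\det(z-B-X)=\det(z-B)\det(I-sGM(z)),\qquad \Ex X=0,\qquad \Ex\norm X_F^2=s^2\norm a_F^2\norm b_F^2 .
\]
Averaging the inequality $\Psi(B+X)\le\Psi(B)$ gives
\[
\int\Ex\log\abs{\det(I-sGM(z))}\,\dd\nu(z)\le K^2s^2\norm a_F^2\norm b_F^2 .
\]
The integrals may be exchanged because the logarithm has an integrable upper bound. By Lemma~\ref{lem:gauss}, the integrand is nonnegative, and it is at least $j$ wherever $j\sigma_j(M(z))>y$. This proves \eqref{eq:weak}. For \eqref{eq:L1}, integrate over $y>0$ the minimum of $\nu(\mathcal E)$ and the right side of \eqref{eq:weak}.
\end{proof}

\begin{lemma}[Gap and size of the perturbation]
\label{lem:gap}
The matrix $B$ has no eigenvalue on $\mathcal G$, and $\norm{R(z)}\le R_0:=12e^4K^2\abs{\mathcal G}$ on $\mathcal G$. Moreover $\norm{B-A}\le\delta$.
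\end{lemma}
\begin{proof}
Let $z_0\in\mathcal G$ be a point where $\rho=\norm{R(z_0)}$ is finite and at least one. Choose unit vectors with $u^\dagger R(z_0)v=\rho$. If $\abs{z-z_0}<1/(3\rho)$, the Neumann series gives $\norm{R(z)-R(z_0)}<\rho/2$, so $\abs{u^\dagger R(z)v}>\rho/2$. These points include a part of $\mathcal G$ of length at least $1/(3\rho)$. By \eqref{eq:weak} with $j=1$, we get $1/(3\rho\abs{\mathcal G})\le4e^4K^2/\rho^2$, that is, $\rho\le R_0$. An eigenvalue on $\mathcal G$ would make the resolvent unbounded at nearby points of $\mathcal G$, so there is none.

It follows that $\Psi$ is smooth near $B$. Its gradient vanishes there, which reads
\[
2K^2(B-A)^\dagger=-\int R(z)\,\dd\nu(z).
\]
By \eqref{eq:L1} with $j=k=1$, the right side has norm at most $2e^2K$. Hence $\norm{B-A}\le e^2/K=\delta$.
\end{proof}

\subsection{Trace norm of the compressed resolvent}
\label{sec:trace}

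Summing \eqref{eq:L1} directly over $j$ would lose a factor of $\log n$. We avoid this by showing that the $j$th singular value depends only on a limited window of the singular values of $a$ and $b$.

\begin{lemma}
\label{lem:trace}
For all $k$ and all $n$-by-$k$ matrices $a,b$,
\[
\int\norm{a^\dagger R(z)b}_1\dd\nu(z)=\bO(K\log R_0)\norm a_F\norm b_F .
\]
\end{lemma}
\begin{proof}
Assume $\norm a_F=\norm b_F=1$, and denote their singular values by $\alpha_i$ and $\beta_i$. Let $J$ be the least power of two with $J\ge R_0^2$. In this proof $j$ ranges over $1,2,4,\ldots$, so that $\norm M_1\le\sum_jj\sigma_j(M)$ for $M=a^\dagger R(z)b$.

For each $j$ put $h=\lfloor j/4\rfloor$. Split the singular value decomposition of $a$ as $a_j'+a_j+a_j''$, where the three terms collect the indices $i\le h$, $h<i\le jJ$ and $i>jJ$. Split $b$ in the same way. Then $M$ is the sum of a matrix of rank at most $2h$, the matrix $a_j^\dagger Rb_j$, and the remainder $a_j''^\dagger R(b_j+b_j'')+a_j^\dagger Rb_j''$. The remainder has norm at most
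\[
\epsilon_j=R_0(\alpha_{jJ}\beta_{h+1}+\alpha_{h+1}\beta_{jJ}).
\]
Therefore $\sigma_j(M)\le\sigma_{j-2h}(a_j^\dagger Rb_j)+\epsilon_j$. Since $j-2h\ge j/2$, \eqref{eq:L1} gives
\begin{equation}
\label{eq:window}
\int j\,\sigma_j(M)\,\dd\nu\le4e^2K\norm{a_j}_F\norm{b_j}_F+j\epsilon_j .
\end{equation}

An index $i$ lies in the middle window only when $i/J\le j<4i$, which holds for at most $\log_2J+2$ values of $j$. By Cauchy--Schwarz, $\sum_j\norm{a_j}_F\norm{b_j}_F\le\log_2J+2$.

As $\alpha_i$ is nonincreasing, $\sum_jj\alpha_j^2\le2\sum_i\alpha_i^2=2$. It follows that $\sum_jj\alpha_{jJ}^2\le2/J$ and $\sum_jj\alpha_{\lfloor j/4\rfloor+1}^2\le3+8$. The same holds for $\beta$. Cauchy--Schwarz now gives $\sum_jj\epsilon_j\le2R_0\sqrt{22/J}\le10$. Summing \eqref{eq:window} over $j$ completes the proof.
\end{proof}

\subsection{Summary of block diagonalization}
\label{sec:blocksum}

The construction has three steps.
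\begin{enumerate}
\item Choose $B$ to maximize \eqref{eq:objective}.
\item Group the eigenvalues of $B$ according to the squares $\square_c$.
\item Apply Lemma~\ref{lem:paulsen} to the piecewise polynomial functional calculus of $B$.
\end{enumerate}

\begin{theorem}[Block diagonalization]
\label{thm:block}
Let $\norm A\le1$ and $0<\delta,\eta\le\frac12$. Some $B$ with $\norm{B-A}\le\delta$ has an $\eta$-block diagonalization \eqref{eq:block} with
\[
\kappa(S)=\bO\left(\frac1{\delta\eta}\log\frac1{\delta\eta}\right).
\]
The labels $c$ lie in $\eta\mathbb Z[i]$, and $c\in\mathcal S_{\delta+\eta}(A)$ whenever $Q_c\ne0$. Moreover, $\norm F\le\eta/\sqrt2$, and for an absolute constant $C_0$,
\begin{equation}
\label{eq:local}
\norm{SF^kQ_cS^{-1}}\le\frac{C_0}{\delta}\left(\frac\eta{\sqrt2}\right)^k\qquad\text{for all $c$ and all $k\ge0$.}
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gap}, every eigenvalue of $B$ lies in the interior of a square. So the Riesz projections $P_c=\frac1{2\pi i}\oint_{\partial\square_c}R(z)\,\dd z$ are mutually annihilating idempotents that sum to $I$.

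Let $\mathcal A$ consist of the tuples $f=(f_c)$ of polynomials, regarded as functions on the disjoint union of the squares. The map
\[
\pi(f)=\sum_cf_c(B)P_c=\frac1{2\pi i}\sum_c\oint_{\partial\square_c}f_c(z)R(z)\,\dd z
\]
is a unital homomorphism. Let $[f_{ij}]$ be a $k$-by-$k$ matrix over $\mathcal A$ of norm at most one. Two unit vectors in $\mathbb C^k\otimes\mathbb C^n$ can be viewed as $n$-by-$k$ matrices $a,b$ of unit Frobenius norm. The matrix element of $[\pi(f_{ij})]$ between them is
\[
\frac1{2\pi i}\sum_c\oint_{\partial\square_c}\sum_{i,j}(f_{ij})_c(z)\,(a^\dagger R(z)b)_{ij}\,\dd z .
\]
Almost every point of $\mathcal G$ lies on at most two boundaries, so this has modulus at most $\frac{\abs{\mathcal G}}\pi\int\norm{a^\dagger Rb}_1\dd\nu$. Lemma~\ref{lem:trace} yields $\norm\pi_{\rm cb}=\bO\big(\frac1{\delta\eta}\log\frac1{\delta\eta}\big)$.

Take $S$ from Lemma~\ref{lem:paulsen}. The matrices $Q_c=S^{-1}P_cS$ are idempotent contractions, hence orthogonal projections. The tuple $f_c(z)=z-c$ has norm $\eta/\sqrt2$. So $F=S^{-1}\pi(f)S$ has norm at most $\eta/\sqrt2$, and \eqref{eq:block} holds.

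If $Q_c\ne0$, then $c$ is within $\eta$ of an eigenvalue of $B$, and so $c\in\mathcal S_{\delta+\eta}(A)$. Finally,
\[
SF^kQ_cS^{-1}=\frac1{2\pi i}\oint_{\partial\square_c}(z-c)^kR(z)\,\dd z .
\]
Apply \eqref{eq:L1} to unit vectors $a,b$, with $j=1$ and $\mathcal E=\partial\square_c$. Since $\nu(\mathcal E)=4\eta/\abs{\mathcal G}$, the norm is at most $\frac{2e^2}\pi K\sqrt{\eta\abs{\mathcal G}}\,(\eta/\sqrt2)^k$. This proves \eqref{eq:local}.
\end{proof}

\section{Diagonalization with ancillas}
\label{sec:ancilla}

We now make each block normal by dilating it. The dilation is the finite one of Egerv\'ary~\cite{Ege54}. Geometric weights on its clock register keep all the new couplings small in the original basis.

\subsection{Weighted dilation}

\begin{lemma}
\label{lem:dilation}
Suppose $B$ has an $\eta$-block diagonalization \eqref{eq:block}, and let $k=\lfloor\log_2\kappa(S)\rfloor+1$. Then $B\oplus D^{\oplus k}$ is within $3\eta$ of a matrix $\widetilde B$ with $\kappa_V(\widetilde B)\le2\kappa(S)$.
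\end{lemma}
\begin{proof}
Rescale $S$ so that $\norm{S^{-1}}=1$. Then $\norm S\le2^k\le2\kappa(S)$. Put $G=F/\eta$, and define a block matrix $U$ with indices $0,\ldots,k$ whose only nonzero blocks are
\[
\begin{bmatrix}U_{00}&U_{0k}\\U_{10}&U_{1k}\end{bmatrix}=\begin{bmatrix}G&\sqrt{I-GG^\dagger}\\\sqrt{I-G^\dagger G}&-G^\dagger\end{bmatrix},\qquad U_{j+1,j}=I\quad(1\le j<k).
\]
The displayed $2$-by-$2$ block matrix is unitary, so $U$ is unitary. Every block commutes with each $Q_c$. Therefore $N=D^{\oplus(k+1)}+\eta U$ is normal.

Let $\widetilde S=S\oplus2I\oplus4I\oplus\cdots\oplus2^kI$ and $\widetilde B=\widetilde SN\widetilde S^{-1}$. Then $\kappa_V(\widetilde B)\le\kappa(\widetilde S)\le2^k$.

In the difference $\widetilde B-B\oplus D^{\oplus k}$, the blocks $(j+1,j)$ for $0\le j<k$ have norm at most $2\eta$. The block $(0,k)$ has norm at most $\eta\norm S2^{-k}\le\eta$. These blocks lie in distinct rows and columns, so together they have norm at most $2\eta$. The only other block is $(1,k)$, which has norm at most $\eta$.
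\end{proof}

\subsection{Summary of diagonalization with ancillas}

\begin{theorem}[Diagonalization with ancillas]
\label{thm:ancilla}
Let $A$ be $n$-by-$n$ with $\norm A\le1$, and let $0<\delta\le\frac12$. There is a diagonal matrix $D'$ of size $\bO(n\log(1/\delta))$, with entries in $\mathcal S_\delta(A)$, such that $A\oplus D'$ is within $\delta$ of a matrix $B$ with $\kappa_V(B)=\bO(\delta^{-2}\log(1/\delta))$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:block} with perturbation size $\delta/2$ and $\eta=\delta/6$, followed by Lemma~\ref{lem:dilation}. The total perturbation is at most $\delta/2+3\eta=\delta$, and $k=\bO(\log(1/\delta))$. The normal matrix $D^{\oplus k}$ has its spectrum in $\mathcal S_\delta(A)$, and a unitary change of basis on the padding makes it diagonal.
\end{proof}
\begin{remark}
The dimension is multiplied by $k+1$, which takes $\log_2\log(1/\delta)+\bO(1)$ extra qubits. The padding depends on $A$, but it introduces no eigenvalue outside the pseudospectrum of $A$.
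\end{remark}

\section{Diagonalization without ancillas}
\label{sec:inplace}

Without ancillas, we would like to delete $F$ from \eqref{eq:block}. This is too expensive, since $\norm{SFS^{-1}}$ may be as large as $\eta\kappa(S)$. The expense comes from directions that are spread over many blocks. Section~\ref{sec:cut} identifies these directions. Section~\ref{sec:fixed} shows that we may leave them unperturbed and remove the residue by a similarity close to $I$.

\subsection{Cutting off the delocalized directions}
\label{sec:cut}

Fix the output of Theorem~\ref{thm:block} and set $\theta=10^{-6}$.

\begin{lemma}
\label{lem:cut}
There are a positive definite matrix $\Delta$ and orthogonal projections $T_1,T_2$, such that $\Delta$ commutes with $T_1$, $T_2$ and every $Q_c$, and the following hold for the norm $\norm X_*=\max\{\norm X,\norm{\Delta X\Delta^{-1}}\}$:
\begin{enumerate}
\item $\norm F_*\le2\eta$.
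\item $\norm{(I-T_i)Q_c}_*\le\theta$ for $i=1,2$ and all $c$.
\item $\norm{ST_1YT_2S^{-1}}=\bO\big(\delta^{-1}\log(2\kappa(S))\big)\norm Y_*$ for every matrix $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta_0$ be the positive definite matrix that commutes with every $Q_c$ and satisfies
\[
\norm{\Delta_0x}^2=\sum_{k\ge0}\eta^{-2k}\norm{SF^kx}^2\qquad\text{whenever }x=Q_cx .
\]
For such $x$ we have $\norm{Sx}\le\norm{\Delta_0x}$ and $\norm{\Delta_0Fx}\le\eta\norm{\Delta_0x}$. Because $\norm F\le\eta/\sqrt2$, the eigenvalues of $\Delta_0$ lie between $\norm{S^{-1}}^{-1}$ and $\sqrt2\norm S$. By \eqref{eq:local}, $\norm{\Delta_0Q_cS^{-1}}\le\sqrt2C_0/\delta$.

Obtain $\Delta$ by rounding each eigenvalue of $\Delta_0$ up to a power of two. It has spectral projections $\Pi_1,\ldots,\Pi_r$, where $r=\bO(\log(2\kappa(S)))$, and these commute with every $Q_c$. Put $V=S\Delta^{-1}$, $W=\Delta S^{-1}$ and $w=3C_0/\delta$. The preceding estimates give
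\[
\norm{VQ_c}\le1,\qquad\norm{Q_cW}\le w,\qquad\norm{\Delta F\Delta^{-1}}\le2\eta .
\]
This proves the first claim.

On the range of $\Pi_l$, let $T_{1,l}$ be the spectral projection of $\Pi_lV^\dagger V\Pi_l$ for the interval $[0,\theta^{-2}]$. Set $T_1=\sum_lT_{1,l}$. It commutes with $\Delta$, and $\norm{VT_1}\le\sqrt r/\theta$. Since $\Pi_l-T_{1,l}\le\theta^2\Pi_lV^\dagger V\Pi_l$,
\[
Q_c(I-T_1)Q_c\le\theta^2\sum_l\Pi_lQ_cV^\dagger VQ_c\Pi_l\le\theta^2I .
\]
Define $T_2$ in the same way from $WW^\dagger$ and the interval $[0,w^2\theta^{-2}]$. Then $\norm{T_2W}\le\sqrt r\,w/\theta$ and $Q_c(I-T_2)Q_c\le\theta^2I$. This proves the second claim, because $(I-T_i)Q_c$ commutes with $\Delta$. The third follows from
\[
ST_1YT_2S^{-1}=(VT_1)(\Delta Y\Delta^{-1})(T_2W).\qedhere
\]
\end{proof}

\subsection{Removing the residue}
\label{sec:fixed}

Define the linear maps
\[
\mathcal P(X)=\sum_cQ_cXQ_c,\qquad\mathcal L(X)=\sum_{c\ne c'}\frac{Q_cXQ_{c'}}{c-c'},
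\]
so that $[D,\mathcal L(X)]=X-\mathcal P(X)$. Both maps commute with conjugation by $\Delta$. We bound $\mathcal L$ by a variant of the Fourier method of Bhatia, Davis and McIntosh~\cite{BDM83}.

\begin{lemma}
\label{lem:sylvester}
For every $s>0$ and every $X$,
\[
\eta\norm{\mathcal L(X)}_*\le2\sqrt s\,\norm X_*+\frac8{\sqrt s}\max_c\norm{XQ_c}_* .
\]
\end{lemma}
\begin{proof}
It suffices to prove this for the spectral norm. The block $(c,c')$ is multiplied by $1/(\eta k)$, where $k=(c-c')/\eta$ is a nonzero Gaussian integer. Write
\[
\frac1k=\int_0^s\bar ke^{-t\abs k^2}\dd t+\frac{e^{-s\abs k^2}}k .
\]
Let $\xi$ have independent standard normal real and imaginary parts. Then
\[
\bar ke^{-t\abs k^2}=\frac1{i\sqrt{2t}}\,\Ex\left[\bar\xi\,e^{i\sqrt{2t}\,\Re(k\bar\xi)}\right],
\]
and both sides vanish at $k=0$. Multiplying the blocks by $e^{i\sqrt{2t}\,\Re(k\bar\xi)}$ is a unitary conjugation, and $\Ex\abs\xi\le\sqrt2$. So the integral contributes at most $\int_0^st^{-1/2}\dd t\,\norm X=2\sqrt s\norm X$.

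The blocks with a fixed $k$ lie in distinct rows and columns, so their sum has norm at most $\max_c\norm{XQ_c}$. There are $8j$ Gaussian integers with $\max\{\abs{\Re k},\abs{\Im k}\}=j$. Hence $\sum_{k\ne0}e^{-s\abs k^2}/\abs k\le8\sum_{j\ge1}e^{-sj^2}\le8/\sqrt s$, which bounds the remaining term.
\end{proof}

\begin{lemma}
\label{lem:fixed}
There are matrices $Y,Z$ with $\norm Y_*\le3\eta$ and $\norm Z\le\frac12$ such that
\[
D+F-T_1YT_2=(I+Z)^{-1}D(I+Z).
\]
\end{lemma}
\begin{proof}
Consider the compact convex set of pairs $(Y,Z)$ with
\[
Y=\mathcal P(Y),\qquad\norm{Y-F}_*\le18\theta\eta,\qquad\norm Z_*\le\tfrac12 .
\]
On this set $\norm Y_*\le3\eta$. Put $H=F-T_1YT_2$ and define the continuous map
\[
Y'=Y+\mathcal P((I+Z)H),\qquad Z'=\mathcal L((I+Z)H).
\]
We check that it preserves the set. Since $Y$ commutes with $Q_c$,
\[
(Y-T_1YT_2)Q_c=(I-T_1)Q_cY+T_1Y(I-T_2)Q_c .
\]
By Lemma~\ref{lem:cut}, this has $*$-norm at most $6\theta\eta$. Therefore $\norm{HQ_c}_*\le24\theta\eta$. Also $\norm H_*\le5\eta$.

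We have $Y'-F=\mathcal P(Y-T_1YT_2)+\mathcal P(ZH)$ and $\norm{\mathcal P(X)}_*\le\max_c\norm{XQ_c}_*$. Thus $\norm{Y'-F}_*\le6\theta\eta+12\theta\eta$. Lemma~\ref{lem:sylvester} with $s=\theta$ gives $\norm{Z'}_*\le15\sqrt\theta+288\sqrt\theta<\frac12$.

By Brouwer's theorem the map has a fixed point. There $\mathcal P((I+Z)H)=0$, and so $[D,Z]=(I+Z)H$. This rearranges to $(I+Z)(D+H)=D(I+Z)$.
\end{proof}

\subsection{Summary of diagonalization without ancillas}

The construction is as follows.
\begin{enumerate}
\item Block diagonalize a nearby matrix with $\eta$ of order $\delta^2/\log(1/\delta)$.
\item Subtract $ST_1YT_2S^{-1}$, with $Y$ given by Lemma~\ref{lem:fixed}.
\end{enumerate}

\begin{theorem}[Diagonalization without ancillas]
\label{thm:inplace}
Let $\norm A\le1$ and $0<\delta\le\frac12$. Some $B$ with $\norm{B-A}\le\delta$ has $\kappa_V(B)=\bO(\delta^{-3}\log^2(1/\delta))$.
\end{theorem}
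\begin{proof}
Apply Theorem~\ref{thm:block} with perturbation size $\delta/2$ and $\eta=\gamma\delta^2/\log(1/\delta)$, where $\gamma>0$ is a small absolute constant. Call the resulting matrix $B_0$, and set $B=B_0-ST_1YT_2S^{-1}$. By Lemma~\ref{lem:cut},
\[
\norm{B-B_0}=\bO\left(\frac\eta\delta\log\frac1{\delta\eta}\right)=\bO(\gamma\log(1/\gamma))\,\delta,
\]
which is at most $\delta/2$ for small $\gamma$. By Lemma~\ref{lem:fixed}, $S(I+Z)^{-1}$ conjugates the normal matrix $D$ to $B$. Hence $\kappa_V(B)\le3\kappa(S)=\bO(\delta^{-3}\log^2(1/\delta))$.
\end{proof}

For a contraction $X$, let
\[
U_X=\begin{bmatrix}X&\sqrt{I-XX^\dagger}\\\sqrt{I-X^\dagger X}&-X^\dagger\end{bmatrix}
\]
be its standard block encoding.

\begin{corollary}[Diagonalizable inputs suffice]
\label{cor:universal}
Let $\norm A\le\frac12$, $T\ge1$ and $0<\epsilon\le\frac12$. There is a contraction $B$ with $\kappa_V(B)=\bO((T/\epsilon)^3\log^2(T/\epsilon))$ such that replacing $U_A$ by $U_B$ changes any $T$-query circuit by at most $\epsilon$ in spectral norm.
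\end{corollary}
\begin{proof}
The power series of $\sqrt{1-x}$ shows that $\norm{U_A-U_B}=\bO(\norm{A-B})$ when $\norm A,\norm B\le\frac34$. Apply Theorem~\ref{thm:inplace} with $\delta$ a small multiple of $\epsilon/T$, and add the errors of the $T$ queries.
\end{proof}

\section{Optimality of the exponent}
\label{sec:lower}

Section~\ref{sec:typical} shows that a well-conditioned matrix admits short approximate solutions of $(B-z)x=p$ for most shifts $z$. Section~\ref{sec:sobolev} constructs a matrix for which every such solution is long, even after a perturbation.

\subsection{Approximate solutions at a random shift}
\label{sec:typical}

\begin{lemma}
\label{lem:typical}
Let $z$ be a random point of the unit disk with density at most $\beta$, and let $0<\tau<1$. There is a constant $C=C(\beta,\tau)\ge1$ with the following property. If $\kappa_V(B)\le\kappa$ and $\norm p=1$, then with probability at least $\frac34$ some vector $x$ satisfies
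\[
\norm{(B-z)x-p}\le\tau,\qquad\norm x\le C\kappa\sqrt{\log(2\kappa)} .
\]
\end{lemma}
\begin{proof}
Write $B=V\Lambda V^{-1}$ with $\Lambda$ diagonal and $\kappa(V)\le\kappa$. Put $\rho=\tau/(\kappa\sqrt{8\pi\beta})<1$. Let $g(\lambda)=1/(\lambda-z)$ if $\abs{\lambda-z}>\rho$, and $g(\lambda)=0$ otherwise. Take $x=Vg(\Lambda)V^{-1}p$.

For each fixed $\lambda$, the probability that $\abs{\lambda-z}\le\rho$ is at most $\pi\beta\rho^2$, and $\Ex\abs{g(\lambda)}^2\le1+2\pi\beta\log(1/\rho)$. Hence
\[
\Ex\norm{(B-z)x-p}^2\le\pi\beta\rho^2\kappa^2=\tau^2/8,\qquad\Ex\norm x^2\le\kappa^2(1+2\pi\beta\log(1/\rho)).
\]
Apply Markov's inequality to both, with failure probability $\frac18$ each.
\end{proof}

\subsection{Multiplication on a discrete Sobolev space}
\label{sec:sobolev}

Let $N$ be a large integer and $\ell=\log N$. Let $\mathcal V$ be the square grid graph with vertices $(j_1+ij_2)/N$, where $\abs{j_1},\abs{j_2}\le N$. Orient each edge $e=(e^-,e^+)$ rightward or upward, and write $df(e)=f(e^-)-f(e^+)$. Let $\mathcal H$ be the Hilbert space of functions on $\mathcal V$ with norm
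\[
\norm f^2=\frac1{\#\mathcal V}\sum_{v}\abs{f(v)}^2+\sum_e\abs{df(e)}^2 .
\]
The constant function $\mathbf 1$ is a unit vector. Define $M$ on $\mathcal H$ by $(Mf)(v)=vf(v)$.

Let $z$ be uniformly distributed on the points of the disk $\abs z\le\frac12$ whose distance from every vertex is at least $1/(4N)$. For large $N$ this set has area at least $\frac12$, so the density of $z$ is at most $2$.

\begin{lemma}
\label{lem:sobolev}
We have $\norm M\le6$. For every $z$ in the above set, $R_z=(M-z)^{-1}$ satisfies
\[
\norm{R_z\mathbf 1}\ge N/2,\qquad\norm{R_z}=\bO(N\sqrt\ell).
\]
For every unit vector $y\in\mathcal H$, we have $\Ex\norm{R_z^\dagger y}=\bO(\ell^{3/2})$.
\end{lemma}
\begin{proof}
We use two facts. The first is the product rule
\begin{equation}
\label{eq:leibniz}
d(gf)(e)=g(e^-)\,df(e)+f(e^+)\,dg(e).
\end{equation}
The second is the discrete Sobolev inequality
\begin{equation}
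\label{eq:sobolev}
\max_v\abs{f(v)}=\bO(\sqrt\ell)\norm f .
\end{equation}
To prove it, expand $f$ in the product cosine eigenfunctions of the grid Laplacian. These are indexed by $0\le j_1,j_2\le2N$ and are bounded by $2$ when their mean square is one. Their eigenvalues are at least $4(j_1^2+j_2^2)/\#\mathcal V$. So $\norm f^2\ge\sum(1+j_1^2+j_2^2)|\hat f_{j_1j_2}|^2$, and Cauchy--Schwarz gives \eqref{eq:sobolev}.

For $g(v)=v$ we have $\abs g\le\sqrt2$ and $\abs{dg}=1/N$. Also $\sum_e\abs{f(e^+)}^2\le2\,\#\mathcal V\norm f^2\le18N^2\norm f^2$. By \eqref{eq:leibniz}, $\norm M\le\sqrt2+\sqrt{18}<6$.

The operator $R_z$ is multiplication by $g(v)=1/(v-z)$. This function satisfies
\[
\abs g\le4N,\qquad\abs{dg(e)}=\frac{\abs{g(e^-)g(e^+)}}N\le\frac{5\abs{g(e^-)}^2}N,\qquad\Ex\abs{g(v)}^2=\bO(\ell).
\]
An edge at the vertex nearest to $z$ has $\abs{dg}\ge N/2$, which gives the lower bound on $\norm{R_z\mathbf 1}$. Since $\sum_v\abs{g(v)}^4=\bO(N^4)$, we have $\sum_e\abs{dg(e)}^2=\bO(N^2)$. Together with \eqref{eq:leibniz} and \eqref{eq:sobolev}, this gives the bound on $\norm{R_z}$.

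Finally, put $u_v=\abs{y(v)}/\sqrt{\#\mathcal V}$ and $u_e=\abs{dy(e)}$. The squares of all these numbers sum to one. By \eqref{eq:leibniz}, \eqref{eq:sobolev} and Cauchy--Schwarz,
\[
\norm{R_z^\dagger y}=\sup_{\norm f=1}\abs{\langle y,gf\rangle}\le\Big(\sum_vu_v^2\abs{g(v)}^2+\sum_eu_e^2\abs{g(e^-)}^2\Big)^{1/2}+\bO\Big(\frac{\sqrt\ell}N\Big)\sum_eu_e\abs{g(e^-)}^2 .
\]
The first term has expectation $\bO(\sqrt\ell)$. The second has expectation $\bO(\ell^{3/2})$, because $\sum_eu_e=\bO(N)$.
\end{proof}

Now let $\epsilon>0$ be small, and set $N=\lceil1/\epsilon\rceil$ and $k=\lceil2\log_2(1/\epsilon)\rceil$. Let $L$ be the lower shift on $\mathbb C^k$, with standard basis $b_1,\ldots,b_k$. Define
\begin{equation}
\label{eq:A0}
A_0=\begin{bmatrix}L&0\\\mathbf 1\,b_k^\dagger&M\end{bmatrix}\quad\text{on }\mathbb C^k\oplus\mathcal H .
\end{equation}
Then $\norm{A_0}\le7$. The next lemma says that no fixed vector has much overlap with the approximate kernel of $A_0-z$ for typical $z$.

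\begin{lemma}
\label{lem:incoherent}
Let $\widehat A=A_0\oplus D'$ with $D'$ normal, and let $\norm y\le1$. There is a function $\alpha_y(z)\ge0$ with $\Ex\,\alpha_y=\bO(\ell^2)$ such that, for all $x$,
\[
\abs{\langle y,x\rangle}\le\alpha_y(z)\left(\|(\widehat A-z)x\|+\epsilon\norm x\right).
\]
\end{lemma}
\begin{proof}
Put $w=(\widehat A-z)x$. Use the subscripts $L,M,D$ for the three components of a vector, and let $\xi=b_k^\dagger x_L$. From \eqref{eq:A0},
\[
x_M=R_z(w_M-\xi\mathbf 1),\qquad x_L=zL^\dagger x_L+L^\dagger w_L+\xi b_k .
\]
The first identity and Lemma~\ref{lem:sobolev} give $\abs\xi\le2\norm x/N+\bO(\sqrt\ell)\norm w$. The second gives $\norm{x_L}\le2(\norm w+\abs\xi)$. Therefore
\begin{align*}
\abs{\langle y_L,x_L\rangle}+\abs{\langle y_M,x_M\rangle}&\le\big(2+\|R_z^\dagger y_M\|\big)(\norm w+\abs\xi)\\
&\le\bO(\sqrt\ell)\big(1+\|R_z^\dagger y_M\|\big)(\norm w+\epsilon\norm x).
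\end{align*}
The coefficient has expectation $\bO(\ell^2)$.

For the padding, let $Y_z=((D'-z)^\dagger(D'-z)+\epsilon^2)^{-1/2}$. Then $\abs{\langle y_D,x_D\rangle}\le\norm{Y_zy_D}(\norm w+\epsilon\norm x)$. Since $D'$ is normal, $\Ex\norm{Y_zy_D}^2\le\sup_\lambda\Ex(\abs{\lambda-z}^2+\epsilon^2)^{-1}=\bO(\ell)$.
\end{proof}

\subsection{Summary of the lower bound}

\begin{theorem}[Optimality of the exponent]
\label{thm:lower}
For every sufficiently small $\delta$ there is a contraction $A$ of dimension $\bO(\delta^{-2})$ with the following property. If $D'$ is any normal matrix, possibly empty, and $\norm{B-A\oplus D'}\le\delta$, then
\[
\kappa_V(B)=\bOm\big(\delta^{-2}\log^{-5/2}(1/\delta)\big).
\]
\end{theorem}
\begin{proof}
Take $\epsilon=7\delta$ and $A=A_0/7$. After multiplying by $7$, we may assume $B=\widehat A+E$, where $\widehat A$ is as in Lemma~\ref{lem:incoherent} and $\norm E\le\epsilon$. Let $\kappa=\kappa_V(B)$. We may assume $\kappa\le\epsilon^{-2}$.

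Put $y_j=E^\dagger b_j/\epsilon$ and $\alpha=\sum_{j=1}^k2^{1-j}\alpha_{y_j}$. By Markov's inequality, $\alpha(z)=\bO(\ell^2)$ with probability at least $\frac34$. Lemma~\ref{lem:typical} then shows that there are $z$ and $x$ with
\begin{equation}
\label{eq:goodz}
\alpha(z)=\bO(\ell^2),\qquad\norm{(B-z)x-b_1}\le\tfrac14,\qquad\norm x=\bO(\kappa\sqrt\ell).
\end{equation}

Consider the row vector $\phi=\sum_{j=1}^kz^{j-1}b_j^\dagger$. It satisfies $\norm\phi\le2$, $\phi b_1=1$ and $\phi(\widehat A-z)=-z^kb_k^\dagger$. Hence
\[
\tfrac12\le\abs{\phi(B-z)x}\le2^{-k}\norm x+\epsilon\sum_{j=1}^k2^{1-j}\abs{\langle y_j,x\rangle}.
\]
We have $2^{-k}\le\epsilon^2$ and $\|(\widehat A-z)x\|\le\frac54+\epsilon\norm x$. So Lemma~\ref{lem:incoherent} gives
\[
\tfrac12\le\epsilon^2\norm x+2\epsilon\,\alpha(z)(1+\epsilon\norm x).
\]
For small $\epsilon$ we have $2\epsilon\alpha(z)\le\frac14$, and therefore $\norm x=\bOm(\epsilon^{-2}\ell^{-2})$. Comparing with \eqref{eq:goodz} yields $\kappa=\bOm(\epsilon^{-2}\ell^{-5/2})$.
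\end{proof}

\begin{remark}
The same bound holds for block diagonalization. Let $A$ be the matrix of Theorem~\ref{thm:lower} for the parameter $4\delta$, and suppose some $B$ within $\delta$ of $A$ has a $\delta$-block diagonalization. Lemma~\ref{lem:dilation} then produces a matrix within $4\delta$ of $A\oplus D^{\oplus k}$ with $\kappa_V\le2\kappa(S)$. Hence $\kappa(S)=\bOm(\delta^{-2}\log^{-5/2}(1/\delta))$.

Taking $\delta$ of order $n^{-1/2}$ and padding with zeros also answers the question of~\cite{BKMS}. Any bound of the form $\kappa_V\le c_n/\delta$ in dimension $n$ must have $c_n=\bOm(\sqrt n/\log^{5/2}n)$.
\end{remark}

\section{Quantum query complexity of regularization}
\label{sec:quantum}

To regularize a long Jordan block, a perturbation must connect its two ends. We use this to reduce from the black-box form of the end-of-line problem~\cite{Pap94}.

\subsection{Finding the end of a line}

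Consider a directed graph on $\{1,\ldots,r\}$ that is a disjoint union of cycles and one path. The path starts at vertex $1$ and ends at an unknown vertex $q$. A query to a vertex returns its successor $s(i)$ and its predecessor $t(i)$, with $0$ standing for ``none''.

\begin{lemma}
\label{lem:line}
Finding $q$ with constant probability takes $\bOm(\sqrt r)$ quantum queries.
\end{lemma}
\begin{proof}
Let the query at $q$ also return a bit. A candidate for $q$ can be checked with one query, so an algorithm that finds $q$ determines this bit with bounded error after a constant number of repetitions.

Let $X$ consist of the Hamiltonian paths, with bit $0$. Let $Y$ consist of the graphs that have exactly one cycle, of length at least $r/2$, with bit $1$. Relate $x\in X$ to $y\in Y$ if $y$ arises from $x$ by deleting an edge $a\to a'$ and adding the edge $q_x\to a'$, where $q_x$ is the end of $x$. The end of $y$ is then $q_y=a\ne q_x$. Every input has at least $r/2-1$ partners.

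Related inputs differ only at $a$, $a'$ and $q_x$. Thus $l_{x,i}\le2$ unless $i=q_x$, and $l_{y,i}\le2$ unless $i=q_y$. It follows that $l_{x,i}l_{y,i}\le2r$, and Lemma~\ref{lem:adversary} applies.
\end{proof}

\subsection{Summary of the query lower bound}

The full statement allows classical randomness and a small implementation error.

\begin{theorem}[Query complexity of regularization]
\label{thm:quantum}
There is an absolute constant $\gamma>0$ with the following property. Let a circuit make $T\ge1$ queries and depend on a classical random seed. Suppose that, for any block encoding of any $n$-by-$n$ contraction $A$, with probability at least $\frac23$ it block encodes an $n$-by-$n$ matrix $\widetilde B/2$ such that some $B$ satisfies
\[
\norm{B-A}\le\frac1{10},\qquad\kappa_V(B)\le\kappa,\qquad\|\widetilde B-B\|\le\frac\gamma{\kappa\sqrt{\log(2\kappa)}} .
\]
Then $T\kappa^2\log^2(2\kappa)=\bOm(\sqrt n)$.
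\end{theorem}
\begin{proof}
Take a graph as above with $r=n-1$, and set $s(0)=t(0)=0$. With arithmetic modulo $n$, a constant number of graph queries implement a unitary that maps $\ket{i,0}$ to $\ket{s(i),\,i-t(s(i))}$. With the second register as its ancilla, this unitary block encodes
\[
A=\sum_{i\ne q}\ket{s(i)}\bra i .
\]
The vector $p=\ket1$ satisfies $p^\dagger A=0$, and $A^\dagger A=I-\ket q\bra q$.

Fix a successful seed, and choose $z$ uniformly from the disk of radius $\frac1{20}$. By Lemma~\ref{lem:typical}, with probability at least $\frac34$ there is a vector $x_0$ with $\norm{(B-z)x_0-p}\le\frac1{40}$ and $\norm{x_0}\le\kappa'$. Here $\kappa'\ge1$ is a fixed multiple of $\kappa\sqrt{\log(2\kappa)}$. Choose $\gamma$ so that $\|\widetilde B-B\|\le1/(40\kappa')$. Then $M=\widetilde B-z$ satisfies
\[
\norm{Mx_0-p}\le\tfrac1{20},\qquad\norm{M-A}\le\tfrac15 .
\]

Put $\epsilon=1/(20\kappa')$. The vector $x=(M^\dagger M+\epsilon^2)^{-1}M^\dagger p$ minimizes $\norm{Mx-p}^2+\epsilon^2\norm x^2$. Comparison with $x_0$ gives $\norm{Mx-p}\le\frac1{10}$. Since $p^\dagger A=0$, we get $\frac9{10}\le\abs{p^\dagger Mx}\le\norm x/5$, so $\norm x\ge\frac92$. Then
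\[
\norm{Ax}\le\tfrac{11}{10}+\tfrac15\norm x\le\tfrac12\norm x,
\qquad\text{and so}\qquad
\abs{\bra qx}^2\ge\tfrac34\norm x^2\ge1 .
\]

The vector $\epsilon x$ is obtained from $p$ by transforming the singular values of $M^\dagger$ with the odd function $\sigma\mapsto\epsilon\sigma/(\sigma^2+\epsilon^2)$. This function is bounded by $\frac12$ on the real line, and it is analytic and $\bO(1)$ on the strip $\abs{\Im\sigma}\le\epsilon/2$. Its Chebyshev truncation on $[-3,3]$ at degree $\bO(\epsilon^{-1}\log(1/\epsilon))$ therefore has error at most $\epsilon/2$~\cite[Theorem 8.2]{Tre13}.

We can block encode $M/3$ with $T$ queries. Singular value transformation thus produces $\ket q$ with amplitude at least $\epsilon/2$, and $\bO(1/\epsilon)$ rounds of amplitude amplification find $q$ with constant probability. The total number of graph queries is $\bO(T\epsilon^{-2}\log(1/\epsilon))=\bO(T\kappa^2\log^2(2\kappa))$. Lemma~\ref{lem:line} completes the proof.
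\end{proof}

\section{Discussion}
\label{sec:discuss}

We have shown that the eigenvector condition number of a contraction, after a perturbation of norm $\delta$, can be bounded in terms of $\delta$ alone. The worst case is $\delta^{-2}$ up to logarithmic factors, both for diagonalization with a normal padding and for $\delta$-block diagonalization without one. For quantum eigenvalue processing, this means that well-conditioned matrices are ubiquitous at finite precision. Theorem~\ref{thm:quantum} shows that a quantum computer nevertheless cannot reach them efficiently without ancillas.

We did not determine the exponent for full diagonalization without ancillas, which lies between $2$ and $3$. Our proof loses a factor of $1/\delta$ because rounding a block of radius $\eta$ costs about $\eta/\delta$. Closing this gap seems to require a way to merge nearby eigenvalues while keeping the resolvent estimate of Lemma~\ref{lem:weak}. The correct powers of the logarithms are also open.

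Our perturbations come from a global maximization, and we give no efficient algorithm for finding them. It would be useful to know whether a classical algorithm can match our bounds in polynomial time. On the quantum side, Theorem~\ref{thm:quantum} does not cover padded outputs, so an efficient regularization with ancillas remains possible. Finally, our perturbations need not preserve a real spectrum, which several algorithms of~\cite{LS24} require. Finding the sharp bounds under that constraint is a natural next problem.

\end{document}
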